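# MNL-Bandit with Knapsacks: horizon-free and minimax optimal regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds $b_i$ units of each of $N$ products, earns $r_i$ per sale, and offers assortments from a downward-closed family to $T$ customers who follow an unknown multinomial logit (MNL) model. Aznag, Goyal and Perivier give a rate containing $\tilde O(\sqrt{NT})$ in every inventory regime, and leave open whether their bound is tight. We give a policy with regret $O(\min\{\sum_i r_i\sqrt{b_i},\|r\|_2\sqrt T\})$. The bound has no logarithmic factors, holds for all preference weights and inventories, and stays bounded as $T$ grows with inventories fixed. For unit revenues and $B$ units per product, we show that the minimax regret is $\Theta(\min\{N\sqrt B,\sqrt{NT}\})$, already under cardinality constraints. We also prove lower bounds for unequal revenues, inventories and weights. On a fixed instance with linear inventories, the same policy has regret $O(\log T)$ if the fluid program has a unique dual solution. Otherwise every policy has regret $\Omega(\sqrt T)$. The policy solves one static assortment problem per customer.

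## 1 Introduction

A seller who does not know how customers substitute between products must learn this from sales. When stock is limited, those sales also use up the inventory. If the season is long and the stock is small, the cost of learning should therefore depend on the number of units for sale, and not on the number of visitors. We prove that this is so for the MNL model.

Product $i\in[N]$ has revenue $r_i>0$, initial stock $b_i=q_iT$ and unknown weight $v_i\ge0$. A customer who is offered $S$ buys product $i$ with probability
$$\pi(i,S)=\frac{v_i\mathbf 1\{i\in S\}}{1+V(S)},\qquad V(S)=\sum_{j\in S}v_j,$$
and otherwise buys nothing. The expected revenue is $R(S)=\sum_ir_i\pi(i,S)$.

Regret is measured against a fluid linear program with value $r_{\sf opt}$ per period and optimal sales rates $q^{\sf OPT}$. The main theorem of Aznag, Goyal and Perivier (2021) states that
$$\mathrm{Regret}_T=\tilde O\Big(Nr_{\max}+\big(r_{\sf inv}+\|v\|_2r_{\sf opt}+\|(v_ir_i)_i\|_2\big)\sqrt T\Big),\tag{1}$$
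where $r_{\sf inv}=\sum_ir_iq_i^{\sf OPT}/\sqrt{q_i}$. It assumes that $v_i\le1$ and that inventories are at least polylogarithmic in $T$.

### 1.1 Our contributions

For $u\in[0,\infty]^N$, put $d_i(u)=\min\{b_i,\max(1,u_iT)\}$ and
$$\Phi(u)=\max\Big\{\sum_ir_i\sqrt{x_i}\ :\ 0\le x_i\le d_i(u),\ \sum_ix_i\le T\Big\}.\tag{2}$$

**A horizon-free upper bound.** If the seller knows that $v\le\bar v$, our policy has regret $O(\Phi(\bar v))$ (Theorem 1). The choice $\bar v=\infty$ requires no knowledge and gives
$$\mathrm{Regret}_T\le C\min\Big\{\sum_ir_i\sqrt{b_i},\ \|r\|_2\sqrt T\Big\}$$
for an absolute constant $C$. A second tuning, which also requires no knowledge, gives $\tilde O(\Phi(v))$ at the true weights.

**Lower bounds.** Aznag et al. leave open whether (1) has the right dependence on $v$, $q$ and $r$. Theorem 2 shows that $\Phi$ is the worst-case order, provided no product dominates those of similar revenue. The bounds match up to a constant when revenues have bounded ratios or inventories are small. In general they match up to a factor $O(1+\log(r_{\max}/r_{\min}))$. The theorem also shows that (1) cannot hold as stated for very small weights.

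**Fixed instances.** With linear inventories, the same policy has regret $O(\log T)$ for almost every $q$. At every other $q$, its $O(\sqrt T)$ regret is optimal even for a seller who knows $v$ (Theorem 3).

| Unit revenues, $b_i=B$ | Aznag et al. (2021) | This paper |
|---|---|---|
| $B=\Theta(T)$ | $\tilde O(N+\sqrt{NT})$ | $\Theta(\sqrt{NT})$ |
| $B\le T/N$ | $\tilde O(N\sqrt B+\sqrt{NT})$ | $\Theta(N\sqrt B)$ |
| Fixed instance, linear stock, unique dual | $\tilde O(\sqrt T)$ | $O(\log T)$ |

*Table 1. The first two rows are worst-case rates.*

The policy uses three devices.

- It discounts a product that is selling ahead of schedule, on a scale that narrows at both ends of the season.
- It measures confidence in sales instead of periods.
- Until a scarce product first sells, its index grows with the time since it was last tested. This removes the $\log T$ that the analysis of a standard index pays while waiting for that sale.

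### 1.2 Related work

**Dynamic assortment optimization.** Without inventories, Agrawal et al. (2019) prove regret $\tilde O(\sqrt{NT})$. Chen and Wang (2018) prove an $\Omega(\sqrt{NT})$ lower bound, and Theorem 2(a) adapts their argument. Cheung and Simchi-Levi (2017) introduced the problem with resource constraints.

The closest works are Aznag et al. (2021) and Miao, Wang and Zhang (2026). The latter combine dual prices with optimism, as we do. Their bound, as quoted by Aznag et al., is $\tilde O(\sqrt{NT}+NK^{5/2})$ for linear inventories and assortments of size at most $K$. Our estimator compares each product with the no-purchase option, following Saha and Gaillard (2024). The truncated logarithm in our index comes from the MOSS policy of Audibert and Bubeck (2009).

**Online resource allocation.** Inventory-dependent discounts appear in Golrezaei et al. (2014), and dual pacing in Balseiro et al. (2023). Our pacing rule is a form of dual averaging (Nesterov 2009). Its scale is that of a Brownian bridge, a process used for pricing by Atar and Reiman (2012). The drift argument for Theorem 3 builds on Huang and Neely (2011); see also Wei et al. (2023).

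For *known* MNL weights, Chen et al. (2024) obtain logarithmic regret under nondegeneracy, and Li, Wang and Zhang (2026) obtain constant regret against the best online policy. That degeneracy can cause a $\sqrt T$ fluid gap is well known (Bumpensanti and Wang 2020).

**Budgeted bandits.** Treating assortments as arms in Badanidiyuru et al. (2018) gives bounds polynomial in the number of assortments. Sankararaman and Slivkins (2021) give a reduction that exploits MNL structure. Li, Sun and Ye (2021) prove logarithmic regret when the primal optimum is unique and nondegenerate, and we use their decomposition into reduced costs and leftover stock. Primal uniqueness often fails here, because different mixtures of assortments can have the same sales rates.

## 2 Dynamic assortment policy

### 2.1 Preliminaries

**The assortment model.** Periods are $t=0,\dots,T-1$. We take $N\le T$ and $b_i\in\{1,\dots,T\}$. In period $t$ the seller offers $S_t\in\mathcal S$, which may not contain a sold-out product, and observes the choice $c_t\in S_t\cup\{0\}$. Let $n_{i,t}$ be the number of sales of $i$ before period $t$. We write $\log_+x=\max(0,\log x)$. The letters $c,C$ denote positive absolute constants.

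**Assumption 1.** The family $\mathcal S$ is nonempty and downward closed: if $S\in\mathcal S$ and $S'\subseteq S$, then $S'\in\mathcal S$.

Cardinality, matroid and shelf-space constraints all qualify. Aznag et al. do not impose this assumption, but Section 2.3 shows that it cannot be dropped.

**Benchmark.** As in their paper,
$$r_{\sf opt}=\max\Big\{\sum_{S\in\mathcal S}y(S)R(S):\ \sum_Sy(S)\pi(i,S)\le q_i\ \ \forall i,\ \ y\ge0,\ \ \sum_Sy(S)\le1\Big\}.$$
No policy earns more than $Tr_{\sf opt}$ in expectation (their Lemma 1). Fix an optimal $y^*$, and put $q_i^{\sf OPT}=\sum_Sy^*(S)\pi(i,S)$ and $x^*=Tq^{\sf OPT}$.

**Objective.** We minimize $\mathrm{Regret}_T=Tr_{\sf opt}-\mathbb E\sum_tR(S_t)$.

### 2.2 Our algorithm: MNLwK-Pace

The policy has one parameter $m_i\in[1,T]$ per product, which represents a scale for its sales.

**Pacing.** For $0\le t\le T$, define
$$Q_{i,t}=n_{i,t}+1-q_it,\qquad H_{i,t}=\sqrt{1+q_i\min\{t,T-t\}},\qquad\theta_{i,t}=\min\{1,Q_{i,t}^+/H_{i,t}\}.$$
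Thus $Q_{i,t}$ is how far ahead of schedule one more sale would put product $i$. Its *net revenue* is $\tilde r_{i,t}=r_i(1-\theta_{i,t})$.

**Optimistic weights.** Period $t$ is a *trial* of $i$ if $i\in S_t$ and $c_t\in\{i,0\}$. A trial results in a sale with probability $p_i=v_i/(1+v_i)$, whatever else is offered. Let $s_{i,t}$ count the trials of $i$ before $t$. Let $\tau_{i,t}$ be the period of the last one, or $-1$ if there is none. Put
$$U_{i,k}=\Big(\sqrt k+\sqrt{\log_+(m_i/k)}\Big)^2,$$
and call $i$ *scarce* if $\sqrt{m_i}<U_{i,1}\log(eT)$. Define
$$\tilde p_{i,t}=\begin{cases}\sqrt{m_i}\,(t-\tau_{i,t})/T&\text{if $i$ is scarce and }n_{i,t}=0,\\ U_{i,n_{i,t}+1}/(s_{i,t}+1)&\text{otherwise.}\end{cases}\tag{3}$$
Finally, set $\hat p_{i,t}=\min\{\tilde p_{i,t},T/(T+1)\}$ and $\hat v_{i,t}=\hat p_{i,t}/(1-\hat p_{i,t})\in(0,T]$.

> **Algorithm 1 (MNLwK-Pace).** In each period $t$:
>
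> 1. Find a maximizer of
> $$\hat\lambda_t=\max_{S\in\mathcal S}\frac{\sum_{i\in S}\tilde r_{i,t}\hat v_{i,t}}{1+\sum_{i\in S}\hat v_{i,t}}.$$
> 2. Delete its products with $\theta_{i,t}=1$. The resulting set $S_t$ is still a maximizer.
> 3. Offer $S_t$, observe $c_t$, and update $n$, $s$ and $\tau$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 never offers a sold-out product. For all $v\in[0,\infty)^N$ and $m\in[1,T]^N$, with $\nu_i=1+\mathbb En_{i,T}$,*
$$\mathrm{Regret}_T\le C\sum_ir_i\left[\frac{x_i^*}{\sqrt{m_i}}+\sqrt{\nu_i\Big(1+\log_+\frac{m_i}{\nu_i}\Big)}+\min\{\sqrt{m_i},\log^2(eT)\}\right].\tag{4}$$
*In particular:*

*(a) Suppose $v\le\bar v$, let $x^\circ$ attain $\Phi(\bar v)$, and set $m_i=\max(1,x_i^\circ)$. Then*
$$\mathrm{Regret}_T\le C\,\Phi(\bar v)\le C\min\Big\{\sum_ir_i\sqrt{b_i},\ \|r\|_2\sqrt T\Big\}.$$

*(b) If $m=b$, then $\mathrm{Regret}_T\le C\,\Phi(v)\sqrt{\log(eb_{\max})}+C\|r\|_1\log^2(eT)$.*

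The maximizer in (a) is $x_i^\circ=\min\{d_i(\bar v),\beta r_i^2\}$, where $\beta\in[T/\|r\|_2^2,\infty]$ is the largest value for which $\sum_ix_i^\circ\le T$.

### 2.3 On the cost of finite inventory

Group the products into *revenue classes* $\{i:2^lr_{\min}\le r_i<2^{l+1}r_{\min}\}$, and let $L$ be the number of nonempty classes. Take $m$ as in Theorem 1(a). Delete from each class one product with the largest $m_i$, and let $\Phi^-$ be the sum of $r_i\sqrt{m_i}$ over the remaining products.

**Theorem 2.** *(a) Let $r_i=1$, $b_i=B$ and $\mathcal S=\{S:|S|\le K\}$, where $1\le K\le N/32$. For every policy, some $v\in[0,1]^N$ gives*
$$\mathrm{Regret}_T\ge c\min\{N\sqrt B,\sqrt{NT}\}.$$

*(b) For all $r$, $b$ and $\bar v\ge1/T$, there is a partition matroid $\mathcal S$ such that, for every policy, some $v\le\min(\bar v,1)$ gives*
$$\mathrm{Regret}_T\ge\Phi^-/(256L).$$
*If $\sum_ir_ib_i\le r_{\min}T$, the factor $L$ can be omitted.*

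Suppose each nonempty class has two products whose $d_i(\bar v)$ is at least a quarter of the largest in that class. One of the two survives the deletion. By the formula for $x^\circ$, its term $r_i\sqrt{m_i}$ is at least a quarter of the deleted term. Hence $\Phi^-\ge\Phi(\bar v)/5$.

Under this condition, Theorem 1(a) is optimal up to a constant whenever $L$ is bounded or $\sum_ir_ib_i\le r_{\min}T$. Some such condition is needed, since a single product with $b_1=T$ permits zero regret. We do not close the factor $L$ in the remaining cases.

**Comparison with (1).** If all weights exceed a constant, the right side of (1) is at least of order $\|r\|_2\sqrt T\ge\Phi(\infty)$. Theorem 1 is then never worse, and it is better by an unbounded factor for small inventories.

For small weights, (1) needs correction. Take $N=2$, $r=(1,1)$, $b=(T,T)$ and $\bar v_i=T^{-1/2}$. The right side of (1) is polylogarithmic, whereas Theorem 2(b) gives $T^{1/4}/256$ for $T\ge4$. The discrepancy enters in their bound on $\|\epsilon_i\|_1$, which treats a sum over epochs offering $i$ as a sum over sales of $i$. Theorem 1(b) is a valid replacement.

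**The need for Assumption 1.** Take $\mathcal S=\{\emptyset,\{1,2\}\}$, $r=(1,1)$, $b=(T,B)$ and $v=(1,2B/(T-B))$, with $B=\lfloor\sqrt T\rfloor$. The fluid solution always offers $\{1,2\}$. The number of offers that exhausts product 2 is negative binomial, with mean $T$ and standard deviation of order $T/\sqrt B$. By the central limit theorem, every policy has regret $\Omega(T^{3/4})$.

**Linear inventories.** Now fix $N,\mathcal S,v,r$ and $\bar q\in(0,1]^N$. Put $b_i=\lfloor\bar q_iT\rfloor$ and let $T\to\infty$. For $\theta\in[0,1]^N$, define
$$R_\theta(S)=\sum_ir_i(1-\theta_i)\pi(i,S),\qquad g(\theta)=\sum_ir_i\theta_i\bar q_i+\max_{S\in\mathcal S}R_\theta(S).$$
By duality, $\min g$ is the fluid value at $\bar q$. Values $\theta_i>1$ are not needed, because products with nonpositive net revenue can be deleted.

**Theorem 3.** *Suppose Assumption 1 holds and $\min_im_i=\Omega(T)$, as is the case for both tunings in Theorem 1 when $\bar v>0$ is fixed.*

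*(a) If $g$ has a unique minimizer, Algorithm 1 has regret $O(\log T)$.*

*(b) Otherwise, Algorithm 1 has regret $O(\sqrt T)$, and every policy, even one that knows $v$, has regret $\Omega(\sqrt T)$.*

*The constants here depend on the instance.*

In case (b), two vertices of a fixed polyhedral subdivision of $[0,1]^N$ tie in $g$. This confines $\bar q$ to finitely many hyperplanes. The logarithm in (a) cannot be removed in general, since the model contains Bernoulli bandits (Lai and Robbins 1985).

### 2.4 Time complexity of Algorithm 1

Computing $m$ takes one sort. Each period takes $O(N)$ elementary operations and one static MNL optimization. That optimization is the case $q=\mathbf 1$ of the program that Aznag et al. assume to be tractable. It takes polynomial time under totally unimodular constraints (Davis et al. 2013).

## 3 Regret analysis

We bound the estimation errors and the cost of pacing separately for each product, then combine them through a one-period inequality. The appendices prove the lemmas, Proposition 1, and Theorems 2 and 3.

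### 3.1 Confidence bounds for $v$

Define the relative underestimate and the conditional probability of a trial by
$$\epsilon_{i,t}=\Big(1-\frac{\hat p_{i,t}}{p_i}\Big)^+,\qquad\chi_{i,t}=\mathbf 1\{i\in S_t\}\frac{1+v_i}{1+V(S_t)}.$$
We set $\epsilon_{i,t}=0$ if $p_i=0$.

**Lemma 1 (Underestimation).** *We have $\mathbb E\sum_t\epsilon_{i,t}\le14T/\sqrt{m_i}$. If $i$ is not scarce and $\delta\ge1/(T+1)$, then $\mathbb P(\max_t\epsilon_{i,t}>\delta)\le32/(m_i\delta^2)$.*

**Lemma 2 (Overestimation).**
$$\mathbb E\sum_t\chi_{i,t}(\hat p_{i,t}-p_i)^+\le C\sqrt{\nu_i\big(1+\log_+(m_i/\nu_i)\big)}+C\min\{\sqrt{m_i},\log^2(eT)\}.$$

### 3.2 Bounding the inventory consumption

**Proposition 1.** *On every sample path, no sold-out product is offered, and for each $i$,*
$$\sum_{t<T}\theta_{i,t}\big(q_i-\mathbf 1\{c_t=i\}\big)\le10\sqrt{1+n_{i,T}}.$$

The policy therefore needs neither a safety stock nor a stopping rule.

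### 3.3 Decomposing the expected reward

**Lemma 3.** *For every $t$ and $S\in\mathcal S$,*
$$\sum_i\tilde r_{i,t}(1-\epsilon_{i,t})\pi(i,S)\ \le\ \hat\lambda_t\ \le\ R_{\theta_t}(S_t)+\sum_ir_i\chi_{i,t}(\hat p_{i,t}-p_i)^+.$$

An error in one weight changes the demand for every offered product. Nevertheless, the lemma charges it only at that product's own revenue. This is why (4) has no counterpart of the term $\|v\|_2r_{\sf opt}$ in (1).

**Proof of Theorem 1.** Average the left inequality of Lemma 3 over $y^*$. Since $(1-\theta)(1-\epsilon)\ge1-\theta-\epsilon$ and $q^{\sf OPT}\le q$,
$$\hat\lambda_t\ge r_{\sf opt}-\sum_ir_i\theta_{i,t}q_i-\sum_ir_i\epsilon_{i,t}q_i^{\sf OPT}.$$
The right inequality now gives
$$r_{\sf opt}-R(S_t)\le\sum_ir_i\Big[q_i^{\sf OPT}\epsilon_{i,t}+\chi_{i,t}(\hat p_{i,t}-p_i)^++\theta_{i,t}\big(q_i-\pi(i,S_t)\big)\Big].$$
Sum over $t$ and take expectations. As $\theta_{i,t}$ is determined by the past, $\pi(i,S_t)$ may be replaced by $\mathbf 1\{c_t=i\}$. Lemmas 1 and 2, Proposition 1 and Jensen's inequality yield (4).

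For (a), the vectors $x^*$, $(\mathbb En_{i,T})_i$ and $\mathbf 1$ are feasible in (2) with $u=\bar v$. Hence $\|r\|_1\le\Phi(\bar v)$, and both $\sum_ir_i\sqrt{\nu_i}$ and $\sum_ir_i\sqrt{m_i}$ are at most $2\Phi(\bar v)$. First-order optimality of $x^\circ>0$ gives
$$\sum_i\frac{r_ix_i^*}{\sqrt{m_i}}\le\sum_i\frac{r_ix_i^*}{\sqrt{x_i^\circ}}\le\sum_ir_i\sqrt{x_i^\circ}=\Phi(\bar v).$$
Also $\nu(1+\log_+(m/\nu))\le\max(\nu,m)$. So all three terms of (4) are $O(\Phi(\bar v))$. The last inequality in (a) follows from $x\le b$ and Cauchy–Schwarz.

For (b), use $x_i^*/\sqrt{b_i}\le\sqrt{x_i^*}$, $\nu_i\ge1$, and the feasibility of the same three vectors with $u=v$. ∎

## Appendix A. Concentration inequalities

Fix a product, drop its index, and write $\ell_k=\log_+(m/k)$. Given the past and that the current period is a trial, a sale has probability $p$. We may therefore generate the process by reading the outcomes of successive trials from an infinite i.i.d. Bernoulli($p$) sequence.

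For $p>0$, let $G_k$ be the position of the $k$th success in this sequence. Its increments are i.i.d. geometric, and for every real $z<1$,
$$\mathbb Ee^{zpG_1}=\frac p{e^{-zp}-1+p}\le\frac1{1-z}.\tag{5}$$
So $\log\mathbb Ee^{z(pG_1-1)}$ is at most $z^2/(2(1-z))$ for $0\le z<1$, and at most $z^2/2$ for $z\le0$. Doob's inequality and the Chernoff method (Boucheron et al. 2013, §2.4) give, for $x>0$,
$$\mathbb P\Big(\max_{k\le J}(pG_k-k)\ge\sqrt{2Jx}+x\Big)\le e^{-x},\qquad\mathbb P(k-pG_k\ge x)\le e^{-x^2/(2k)}.\tag{6}$$

**Proof of Lemma 1.** Assume $p>0$, and let $\xi=\sup_k(1-U_k/(pG_k))^+$. If $\xi>\delta$ with $\delta\in(0,1)$, then some $k$ has $pG_k>(1+\delta)U_k$. For this $k$,
$$pG_k-k>2\sqrt{k\ell_k}+\ell_k+\delta k.$$
Let $J$ be the power of two with $J/2<k\le J$, and let $x=\ell_J+\delta^2J/16$. The right side above is at least $\sqrt{2Jx}+x$. By (6) and $e^{-\ell_J}\le J/m$,
$$\mathbb P(\xi>\delta)\le\sum_{j\ge0}\frac{2^j}me^{-\delta^22^j/16}\le\frac2m\int_0^\infty e^{-\delta^2z/16}\,dz=\frac{32}{m\delta^2}.$$
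Integrating over $\delta$ gives $\mathbb E\xi\le2\sqrt{32/m}\le12/\sqrt m$.

If $n_t=k-1$, then $s_t+1\le G_k$. So whenever the second line of (3) applies, $\epsilon_t\le\max\{\xi,1/(T+1)\}$. This proves the tail bound.

Under the first line of (3), we have $\epsilon_t\le1/(T+1)$ unless $1\le t-\tau_t<pT/\sqrt m$. While $n_t=0$, the variable $\tau_t$ takes at most $G_1$ values, and $\mathbb EG_1=1/p$. The expected number of these exceptions is thus at most $T/\sqrt m$. In total,
$$\mathbb E\sum_t\epsilon_t\le12T/\sqrt m+1+T/\sqrt m\le14T/\sqrt m.\qquad∎$$

**Proof of Lemma 2.** The left side equals $\sum_{k\ge1}\mathbb EY_k$, where $Y_k$ is the sum of $(\hat p_t-p)^+$ over the trials $t<T$ with $n_t=k-1$.

For a scarce product, the gaps $t-\tau_t$ telescope, so $Y_1\le\sqrt m$. For any other product, $Y_1\le U_1\sum_{j\le T}1/j\le U_1\log(eT)$. By the definition of scarcity, in both cases
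$$Y_1\le\min\{\sqrt m,U_1\log(eT)\}\le\min\{\sqrt m,2\log^2(eT)\}.$$
If $p=0$, there are no other terms.

Now let $p>0$ and $k\ge2$. The trials counted in $Y_k$ have positions $j\in(G_{k-1},G_k]$, and at position $j$ we have $\hat p_t\le U_k/j$. Hence
$$Y_k\le\mathbf 1\{n_T\ge k-1\}\,(U_k-pG_{k-1})^+\log(G_k/G_{k-1}).$$
We bound the three factors in turn.

- By Markov's inequality, the event has probability at most $\min(1,\nu/k)$.
- By (6), the second factor has $L^8$ norm at most $C(\sqrt{k(1+\ell_k)}+\ell_k)$.
- The third factor has $L^8$ norm at most $C/k$. Indeed, for $z>0$, independence and (5) give
$$\mathbb P\Big(\log\frac{G_k}{G_{k-1}}>z\Big)\le\mathbb Ee^{pG_1/2}\;\mathbb Ee^{-(e^z-1)pG_{k-1}/2}\le2\Big(\frac{1+e^z}2\Big)^{-(k-1)}\le2e^{-(k-1)z/2}.$$

Hölder's inequality yields
$$\mathbb EY_k\le C\Big(\sqrt{\frac{1+\ell_k}k}+\frac{\ell_k}k\Big)\min(1,\nu/k)^{3/4}.$$
To sum over $k$, use $\ell_k\le\log_+(m/\nu)+\log_+(\nu/k)$ together with
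$$\sum_{k\le\nu}\sqrt{\frac{1+\log(\nu/k)}k}\le C\sqrt\nu,\qquad\sum_{k>\nu}\frac{(\nu/k)^{3/4}}{\sqrt k}\le C\sqrt\nu,\qquad\sum_k\frac{\ell_k}k\le\log^2(em).$$
The lemma follows because $\log^2(em)\le C\min\{\sqrt m,\log^2(eT)\}$. ∎

## Appendix B. Proofs of the structural results

**Proof of Proposition 1.** Drop the index $i$, and put $a_t=\mathbf 1\{c_t=i\}$ and $n=n_T$. If $n_t=b$, then $Q_t=1+q(T-t)\ge H_t$. So $\theta_t=1$ and the product is not offered.

Let $\psi(Q,H)=\max_{0\le\theta\le1}(\theta Q-H\theta^2/2)$ and $\psi_t=\psi(Q_t,H_t)$. The function $\psi$ is nonnegative, vanishes for $Q\le0$, and is $\frac12$-Lipschitz in $H$. Its derivative in $Q$ is the maximizer $\min\{1,Q^+/H\}$, which is $1/H$-Lipschitz. Since $Q_{t+1}-Q_t=a_t-q$ and $|H_{t+1}-H_t|\le q/H_t$,
$$\psi_{t+1}-\psi_t\le\theta_t(a_t-q)+\frac{a_t\mathbf 1\{Q_t>-1\}}{2H_t}+\frac q{H_t}.\tag{7}$$

We have $\theta_0=1$ and $\psi_0=1/2$. Let $\sigma\le T-1$ be the last period with $\theta_\sigma>0$, so that $q\sigma<n+1$. Summing (7) over $t\le\sigma$ gives
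$$\sum_{t<T}\theta_t(q-a_t)\le\frac12+\sum_{t\le\sigma}\frac{a_t\mathbf 1\{Q_t>-1\}}{2H_t}+\sum_{t\le\sigma}\frac q{H_t}.$$
Because $1/H_t\le(1+qt)^{-1/2}+(1+q(\sigma-t))^{-1/2}$, the last sum is at most $2(q+2\sqrt{q\sigma})\le2+4\sqrt{n+1}$.

Suppose the $k$th sale occurs in a period with $Q_t>-1$. The product was offered, so $-1<k-qt<H_t$. Therefore $1+qt>k+1-H_t$ and $1+q(T-t)>b-k$. It follows that
$$2H_t^2\ge H_t^2+H_t\ge\min\{k,n-k+1\}.$$
So the middle sum is at most $\sqrt2\sum_{k\le n}k^{-1/2}\le2\sqrt{2n}$. The total is at most $10\sqrt{n+1}$. ∎

**Proof of Lemma 3.** Drop the index $t$. By the definition of $\hat\lambda$, every $S\in\mathcal S$ satisfies $\sum_{i\in S}\hat v_i(\tilde r_i-\hat\lambda)\le\hat\lambda$, with equality for $S_t$.

Put $w_i=\hat v_i(\tilde r_i-\hat\lambda)^+$. Assumption 1 gives $\sum_{i\in S}w_i\le\hat\lambda$ for all $S\in\mathcal S$. Comparing this with the equality for $S_t$ shows that $\tilde r_i\ge\hat\lambda$ on $S_t$. So for $i\in S\in\mathcal S$,
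$$\tilde r_i\le\hat\lambda+w_i/\hat v_i=(\hat\lambda-w_i)+w_i/\hat p_i,\tag{8}$$
where $\hat\lambda-w_i\ge0$, and equality holds for $i\in S_t$.

If $v_i>0$, multiply (8) by $1-\epsilon_i=\min(1,\hat p_i/p_i)$. This gives
$$(1-\epsilon_i)\tilde r_i\le\hat\lambda-w_i+w_i/p_i=\hat\lambda+w_i/v_i.$$
Thus $v_i((1-\epsilon_i)\tilde r_i-\hat\lambda)\le w_i$, which also holds if $v_i=0$. Summing over $S$ proves the left inequality.

For $i\in S_t$, equality in (8) gives $(1+\hat v_i)(\tilde r_i-\hat\lambda)=w_i/\hat p_i\le r_i$. Since $\hat v_i-v_i=(1+\hat v_i)(1+v_i)(\hat p_i-p_i)$,
$$(1+V(S_t))\big(\hat\lambda-R_\theta(S_t)\big)=\sum_{i\in S_t}(\hat v_i-v_i)(\tilde r_i-\hat\lambda)\le\sum_{i\in S_t}r_i(1+v_i)(\hat p_i-p_i)^+.$$
This is the right inequality. ∎

## Appendix C. Proof of Theorem 2

Suppose the weight of one offered product changes from $z$ to $z'$. Let $a\ge1$ be the total weight of the other options, including no purchase. Conditional on not choosing that product, the law of the choice is unchanged. Bounding the resulting Bernoulli divergence by the chi-square divergence gives
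$$\mathrm{KL}\le\frac{a(z-z')^2}{(a+z)^2z'}\le\frac{(z-z')^2}{z'}.\tag{9}$$

**Part (a).** Set
$$D=\frac{\min(NB,T)}{32},\quad M=\max\{K,\lceil D/B\rceil\},\quad u=\frac D{KT},\quad\delta=\frac1{100}\sqrt{\frac ND}.$$
Then $M\le N/16$, $Ku\le1/32$ and $\delta<0.06$. In instance $A\subseteq[N]$, products in $A$ have weight $u$ and the others have weight $(1-\delta)u$.

Let $|A|=M$. A uniformly random $K$-subset of $A$ is fluid feasible, because $D/M\le B$. Hence
$$r_{\sf opt}-R(S)\ge\frac{Ku-V(S)}{(1+Ku)(1+V(S))}\ge\frac{\delta u}2(K-|S\cap A|).$$
If $O_i$ counts the offers of $i$, it follows that
$$\mathrm{Regret}_T\ge\frac\delta2\Big(D-\sum_{i\in A}u\,\mathbb E_AO_i\Big).\tag{10}$$

Draw $A'$ uniformly among sets of size $M-1$, draw $i$ uniformly outside $A'$, and put $A=A'\cup\{i\}$. Since $\sum_jO_j\le KT$, the average of $u\mathbb E_{A'}O_i$ is at most $2D/N$. By (9) and the chain rule, $\mathrm{KL}(\mathbb P_{A'}\|\mathbb P_A)\le\delta^2u\mathbb E_{A'}O_i$. By the inequalities of Pinsker and Jensen, the total variation distance $\mathrm{TV}$ between these laws has average at most $1/100$.

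If $M=K$, then $uO_i\le D/M$. If $M>K$, then $n_{i,T}\le B\le2D/M$, and in both instances $u/2\le\pi(i,S)\le u$ for $i\in S$. In either case,
$$u\mathbb E_AO_i\le2u\mathbb E_{A'}O_i+(4D/M)\,\mathrm{TV}.$$
So the sum in (10) has average at most $4DM/N+4D/100<D/2$. Some $A$ therefore gives regret at least $\delta D/4=\sqrt{ND}/400$.

**Part (b).** We use Assouad's method. Sort each revenue class by decreasing $m_i$, and pair its first product with its second, its third with its fourth, and so on. For pair $k$, let $x_k$ be the smaller of its two values $m_i$, and let $\rho_k$ be the lower endpoint of its class. A class contributes at most $4\sum_k\rho_k\sqrt{x_k}$ to $\Phi^-$, where the sum is over its pairs.

If $\sum_ir_ib_i\le r_{\min}T$, keep all pairs. Otherwise keep those of the class that contributes most. We may assume some pair is kept. Since $m\le b$ and $\sum_im_i\le2T$, the kept pairs satisfy
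$$\sum_k\rho_kx_k\le2T\min_k\rho_k.$$
It suffices to prove a lower bound of $\frac1{64}\sum_k\rho_k\sqrt{x_k}$.

Let $\mathcal S$ allow at most one product from each kept pair, and give all other products weight zero. For $i$ in pair $k$, set
$$w_k=\frac{\rho_kx_k}{4T},\quad\lambda=\sum_{k'}w_{k'}\le\frac{\rho_k}2,\quad u_i=\frac{w_k}{r_i-\lambda}\le\frac{x_k}{2T},\quad\delta_k=\frac1{2\sqrt{x_k}}.$$
Independently in each pair, choose one product uniformly to be *good*. A good product has weight $u_i$, and its partner $j$ has weight $(1-\delta_k)u_j$. Then $v_i\le\min(q_i,\bar v_i,1)$, and $V(S)\le1$ on $\mathcal S$.

The set of good products is fluid feasible and earns $\lambda$. For any $S\in\mathcal S$,
$$\lambda-R(S)=\frac{\lambda-\sum_{i\in S}v_i(r_i-\lambda)}{1+V(S)}\ge\frac12\sum_k\delta_kw_k\mathbf 1\{S\text{ misses the good product of pair }k\}.$$
Swapping the roles in pair $k$ changes at most one offered weight per period. By (9), the divergence over the season is at most $\delta_k^2x_k=1/4$, so the total variation distance is below $1/2$. The two products are never offered together. Hence in each period the good one is missed with average probability at least $1/4$. The average regret is at least
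$$\frac T8\sum_k\delta_kw_k=\frac1{64}\sum_k\rho_k\sqrt{x_k}.\qquad∎$$

## Appendix D. Proof of Theorem 3

Constants in this appendix may depend on the instance, and $T$ is large. Write $\mathbb E_t$ for expectation given the past, and define the reduced cost
$$\Delta_\theta(S)=\max_{S'\in\mathcal S}R_\theta(S')-R_\theta(S).$$

**Part (a).** Let $\theta^*$ be the minimizer of $g$. Weak duality gives
$$\mathrm{Regret}_T\le\mathbb E\sum_t\Delta_{\theta^*}(S_t)+\sum_ir_i\theta_i^*\,\mathbb E(b_i-n_{i,T}).\tag{11}$$
Since $g$ is piecewise linear, some $\kappa>0$ satisfies $g(\theta)-g(\theta^*)\ge\kappa\|\theta-\theta^*\|_\infty$ on $[0,1]^N$. Put
$$e_t=\Delta_{\theta_t}(S_t),\qquad D_t=\|\theta_t-\theta^*\|_\infty,\qquad h_t=\sqrt{1+\min(t,T-t)}.$$

*Step 1: for each fixed $\delta_0>0$, the expected number of periods with $e_t>\delta_0$ is $O(\log T)$.* By Lemma 3,
$$e_t\le r_{\max}\Big(\max_i\epsilon_{i,t}+\sum_{i\in S_t}(\hat p_{i,t}-p_i)^+\Big).$$
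Let $\delta=\delta_0/(2Nr_{\max})$. No product is scarce, because $m_i=\Omega(T)$. By Lemma 1, the expected number of periods with $\epsilon_{i,t}>\delta$ is at most $32T/(m_i\delta^2)=O(1)$.

At the $j$th trial of $i$, we have $\hat p_{i,t}\le(W+1+2\sqrt{j\log T}+\log T)/j$. Here $W\sim\mathrm{Bin}(j-1,p_i)$ counts the earlier successes in the sequence of Appendix A. Once $j$ exceeds a constant times $\log T$, the event $\hat p_{i,t}>p_i+\delta$ requires $W>(p_i+\delta/2)j$. By Hoeffding's inequality, this has probability at most $e^{-\delta^2j/2}$.

So $O(\log T)$ trials have $\hat p_{i,t}>p_i+\delta$, in expectation. Each offer of $i$ is a trial with conditional probability at least $1/(1+\|v\|_1)$. The same order therefore holds for offers, which completes Step 1.

*Step 2: a potential function.* Let $F_t=\sum_ir_if_{i,t}$, where, omitting indices,
$$f=\psi(Q,H)-\theta^*Q+\tfrac12H(\theta^*)^2=\tfrac12H(\theta-\theta^*)^2+(\theta-\theta^*)(Q-H\theta).$$
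The last term is nonnegative, and it vanishes unless $\theta\in\{0,1\}$ and $\theta\ne\theta^*$. Let $\rho$ be the smallest positive number among all $\theta_i^*$ and $1-\theta_i^*$. Since $\sqrt{q_i}\,h_t\le H_{i,t}\le h_t$, there are $c_1,c_2>0$ with
$$F_t\ge c_1h_tD_t^2,\qquad\text{and}\qquad F_t\le c_2h_tD_t^2\ \text{ if }D_t<\rho.\tag{12}$$

By (7), $f_{i,t+1}-f_{i,t}\le(\theta_{i,t}-\theta_i^*)(\mathbf 1\{c_t=i\}-q_i)+2/H_{i,t}$. By the definition of $g$,
$$\sum_ir_i(\theta_{i,t}-\theta_i^*)(\pi(i,S_t)-\bar q_i)=g(\theta^*)-\Delta_{\theta^*}(S_t)-g(\theta_t)+e_t\le-\kappa D_t+e_t.$$

Let $\Delta$ be the smallest positive value of $\Delta_{\theta^*}$, or $1$ if there is none. Set
$$\zeta=\frac{c_1}2\Big(\frac\Delta{4r_{\max}}\Big)^2,\qquad X_t=F_t-2\zeta h_t.$$
We have $|q_i-\bar q_i|\le1/T\le1/h_t$ and $|h_{t+1}-h_t|\le1/h_t$. So there are constants $c_3,c_4$ with
$$\mathbb E_t[X_{t+1}-X_t]\le-\kappa D_t+e_t+c_3/h_t,\qquad|X_{t+1}-X_t|\le c_4.$$

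Put $\gamma=\frac\kappa3\min\{\rho,\sqrt{\zeta/c_2}\}$. Call $t$ *exceptional* if $e_t>\min(\gamma,\Delta/2)$ or $c_3/h_t>\gamma$. By Step 1, there are $O(\log T)$ exceptional periods in expectation. In every other period, (12) gives two facts.

- If $X_t\ge-\zeta h_t$, then $\kappa D_t\ge3\gamma$. Hence $\mathbb E_t[X_{t+1}-X_t]\le-\gamma$.
- If $X_t<0$, then $D_t<\Delta/(4r_{\max})$. Hence $\Delta_{\theta^*}(S_t)\le e_t+2r_{\max}D_t<\Delta$, which forces $\Delta_{\theta^*}(S_t)=0$.

*Step 3: summing the drift.* Let $\varphi(x)=\alpha^{-1}\log(1+e^{\alpha x})$, where $\alpha>0$ satisfies $\alpha c_4^2e^{\alpha c_4}\le\gamma$. Then $0<\varphi'(x)\le\min(1,e^{\alpha x})$ and $0\le\varphi''\le\alpha\varphi'$. Taylor's theorem gives
$$\mathbb E_t\varphi(X_{t+1})-\varphi(X_t)+\frac\gamma2\varphi'(X_t)\le\varphi'(X_t)\big(\mathbb E_t[X_{t+1}-X_t]+\gamma\big).$$
The right side is at most $c_4+\gamma$ in exceptional periods. It is at most $(c_4+\gamma)e^{-\alpha\zeta h_t}$ when $X_t<-\zeta h_t$, and at most zero in all other periods. Both $X_0$ and $\sum_te^{-\alpha\zeta h_t}$ are bounded uniformly in $T$. Summing over $t$ gives
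$$\mathbb E\varphi(X_T)+\frac\gamma2\sum_{t<T}\mathbb E\varphi'(X_t)=O(\log T).$$

Since $\varphi\ge0$ and $\varphi'\ge1/2$ on $[0,\infty)$, the expected number of periods with $X_t\ge0$ is $O(\log T)$. By the second fact above, the first term of (11) is $O(\log T)$.

For the second term, $\psi\ge0$ and $Q_{i,T}=n_{i,T}+1-b_i$ give
$$\sum_ir_i\theta_i^*(b_i-n_{i,T})\le F_T+\|r\|_1\le\varphi(X_T)+2\zeta+\|r\|_1.$$
Its expectation is also $O(\log T)$.

**Part (b).** The upper bound follows from (4). For the lower bound, fix any policy and two minimizers $\theta,\theta'$ with $\theta_j>\theta_j'$ for some $j$. Define
$$Z_\theta=\sum_t\Delta_\theta(S_t)+\sum_ir_i\theta_i(\bar q_iT-n_{i,T})\ge0.$$
With $W_i=n_{i,T}-\sum_t\pi(i,S_t)$, we have
$$Z_\theta=T\min g-\sum_tR(S_t)-\sum_ir_i\theta_iW_i.$$
Rounding inventories down lowers $T\min g$ by at most $\|r\|_1$. Therefore
$$\mathbb EZ_\theta=\mathbb EZ_{\theta'}\le\mathrm{Regret}_T+\|r\|_1.$$

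If $\mathbb En_{j,T}<\bar q_jT/2$, then $\mathbb EZ_\theta\ge r_j\theta_j\bar q_jT/2$, and we are done.

Otherwise, put $w_i=r_i(\theta_i-\theta_i')$ and $w_0=0$. The difference $W=Z_{\theta'}-Z_\theta=\sum_iw_iW_i$ is the terminal value of a martingale with bounded increments. The conditional variance of each increment is
$$\mathrm{Var}(w_{c_t}\mid S_t)\ge\frac{w_j^2\,\pi(j,S_t)}{1+\|v\|_1},$$
as one sees by keeping only the outcomes $j$ and $0$ in the pairwise formula for the variance. Hence $\mathbb EW^2=\Omega(T)$. Azuma's inequality gives $\mathbb EW^4=O(T^2)$. By Hölder's inequality,
$$2(\mathrm{Regret}_T+\|r\|_1)\ge\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}=\Omega(\sqrt T).\qquad∎$$
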